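# Density estimation on compact analytic manifolds: exact deflation of normal Gaussian noise of any variance

Claude

*Autonomous unpublished manuscript*

## Abstract

A density on a low-dimensional manifold can be learned by adding noise in the normal spaces, fitting a Normalizing Flow (NF), and deflating the result. The existing theory of exact deflation requires that noise from different points does not overlap. On a compact manifold, Gaussian normal noise never meets this requirement. We prove that it can nevertheless be removed exactly. For every compact real-analytic manifold and every variance, a bounded linear map takes each inflated density back to the original one. The same holds for an open and dense set of compact $C^2$ manifolds. The $L^1$ error after deflation is therefore at most a constant times the square root of the flow's Kullback–Leibler error. For smooth positive densities, and smooth manifolds near an analytic one satisfying a generic condition, deflation remains Lipschitz stable when the manifold is unknown. In that setting a $\beta$-Hölder density, $\beta\ge2$, in intrinsic dimension $d$ can be estimated from noisy samples at the noise-free minimax rate $n^{-\beta/(2\beta+d)}$, for any fixed known variance. The constants are not explicit.

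**Keywords:** Normalizing Flow, density estimation, normal noise, reach, deconvolution, o-minimal structures

## 1. Introduction

An NF models a density on $\mathbb R^D$, whereas many data sets lie on a manifold $\mathcal X$ of dimension $d<D$. Horvat and Pfister (2021) bridge this gap by inflation and deflation. They move each data point randomly within its normal space, learn the resulting full-dimensional density, and divide its values on $\mathcal X$ by a known constant. This is exact under a condition they call $Q$-normal reachability: almost every noisy point must have only one possible origin.

The natural noise for this method is Gaussian. It gives the inflated density full support whatever the topology of $\mathcal X$, and it is used in the experiments of Horvat and Pfister (2021) and of Keegan and Ruthotto (2026). But normal spaces cross, so Gaussian noise violates reachability. The resulting bias has so far been controlled by keeping the standard deviation $\sigma$ small compared with the reach of $\mathcal X$. This leaves open whether the crossings destroy information about the density.

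We show that on compact analytic manifolds they cost only a constant factor, at every $\sigma$.

1. Gaussian normal inflation has a linear left inverse that is bounded in total variation (Theorem 5). This holds for all compact analytic manifolds, more generally for tame $C^2$ manifolds, and for an open dense set of $C^2$ manifolds. The data distribution is arbitrary.
2. For positive $C^2$ densities, and $C^7$ manifolds near an analytic one satisfying a generic condition, the inflated density determines both the manifold and the density with Lipschitz stability (Theorem 9).
3. If such a manifold is sufficiently smooth, its density can be estimated from noisy samples at the same rate as from clean samples on a known manifold (Theorem 10).

The corresponding statements of the first result are false for isotropic Gaussian noise and for uniform normal noise. Our proofs use the Gaussian tails, which are the very feature that violates reachability.

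**Notations.** Manifolds are compact, embedded and without boundary. We assume $d\ge1$ and set $m=D-d\ge1$. We write $N_x$ for the normal space, $dV$ for the volume measure, $d_H$ for the Hausdorff distance, and $\mathrm{pr}_{\mathcal X}$ for a measurable nearest-point projection. The norm $\|\mu\|$ of a signed measure is its total variation, which for densities is the $L^1$ norm. A *kernel* $R$ is a measurable family of signed measures $R(y,\cdot)$. It acts by $R\nu=\int R(y,\cdot)\,d\nu(y)$ and has norm $\|R\|=\sup_y\|R(y,\cdot)\|$. The constant $C$ may change between occurrences.

## 2. Background and problem statement

Let $\mathcal X$ be of class $C^2$, and let $X$ have law $\mu$ on $\mathcal X$. Given $X=x$, draw $\mathcal E$ from the centred Gaussian $\gamma_x$ on $N_x$ with variance $\sigma^2$ in each direction. Denote the law of $\tilde X=X+\mathcal E$ by $K_{\mathcal X}\mu$, or simply $K\mu$. The map $K$ extends linearly to signed measures, and $\|K\|=1$.

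On the normal bundle $\mathcal N=\{(x,v):x\in\mathcal X,\ v\in N_x\}$ put
$$E(x,v)=x+v,\qquad J(x,v)=\det(I-A_v),$$
where $A_v=v\cdot\mathrm{II}_x$ is the shape operator. The Jacobian of $E$ is $|J|$. The function $J(x,\cdot)$ is a polynomial of degree at most $d$ with $J(x,0)=1$. The *focal set* $\mathcal F=E(\{J=0\})$ is closed and Lebesgue-null. If $\mu=p^*dV$, the area formula shows that $K\mu$ has density
$$q(y)=(2\pi\sigma^2)^{-m/2}\sum_{(x,v):\,x+v=y}\frac{p^*(x)\,e^{-|v|^2/2\sigma^2}}{|J(x,v)|},\qquad y\notin\mathcal F.\tag{1}$$
The sum runs over the critical points of $x\mapsto|y-x|^2$ on $\mathcal X$. Under reachability it would have a single term.

**Problem 1.** *For a given $\sigma>0$, recover $p^*$ exactly from $q$, in such a way that an estimate $\hat q$ leads to an error of at most $C\|\hat q-q\|$. Do this both when $\mathcal X$ is known and when it is not.*

Stability belongs in the problem because of the way flows are trained. Maximum likelihood targets $D_{KL}(q\|\hat q)$, which controls $\|\hat q-q\|$. It does not control the values of $\hat q$ on the null set $\mathcal X$.

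## 3. Methods

### 3.1 The inflation step

We begin with three approaches that cannot solve Problem 1.

**Proposition 2.** *Let $\mathcal X$ be any compact $C^2$ manifold and let $\sigma>0$.*

1. *Pointwise deflation is biased. If $p^*$ is continuous and positive, then $(2\pi\sigma^2)^{m/2}\liminf_{y\to x,\,y\notin\mathcal F}q(y)>p^*(x)$ at every $x\in\mathcal X$.*
2. *No Markov kernel $R$, in particular no projection, satisfies $RK\mu=\mu$ for all $\mu$ with a density.*
3. *If the noise is replaced by $\mathcal N(0,\sigma^2I_D)$, no bounded kernel recovers all such $\mu$.*

The proof is in Appendix A.1. For other noise laws, crossing normal spaces can erase information altogether.

**Example 3.** Take $D=2$ and let the normal noise have the uniform density $\pi$ on $[-1,1]$. Put $f(t)=\pi(t-0.1)-\pi(t+0.1)$, which is supported on $0.9\le|t|\le1.1$. Consider
$$\nu_1=f(t)\,dt\otimes(\delta_{0.1}-\delta_{-0.1}),\qquad \nu_2=(\delta_{0.1}-\delta_{-0.1})\otimes f(t)\,dt.$$
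These measures live on four horizontal and four vertical segments, all disjoint. Join the segments into a simple closed, piecewise polynomial $C^2$ curve. Both measures inflate to $f(y_1)f(y_2)\,dy$. Adding a small multiple of $\nu_1-\nu_2$ to the uniform distribution on the curve thus gives a different positive density with the same inflation.

### 3.2 The deflation step

**Definition 4.** A manifold is *tame* if it is definable in an o-minimal expansion of the real field.

Every compact real-analytic submanifold is tame, since it is definable in the structure $\mathbb R_{\rm an}$. So is every semialgebraic manifold (van den Dries and Miller, 1996). Examples include spheres, tori of revolution, Stiefel manifolds and the curve of Example 3.

**Theorem 5.** *Let $\mathcal X$ be a compact tame $C^2$ manifold and let $\sigma>0$. There is a kernel $R$ from $\mathbb R^D$ to $\mathcal X$, with $\|R\|\le C<\infty$ and mapping densities to signed densities, such that*
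$$RK\mu=\mu\qquad\text{for every finite signed measure }\mu\text{ on }\mathcal X.$$
*In particular, $\|K\mu\|\le\|\mu\|\le C\|K\mu\|$. Such kernels exist, with a common $C$, for all manifolds in a $C^2$ neighbourhood of $\mathcal X$. For each $\sigma$ they therefore exist on an open dense set of compact $C^2$ manifolds.*

The proof is in Appendices A.2 and A.3. Its idea is to identify the terms of (1) far away from $\mathcal X$. Let $S$ be the part of $\mathcal X$ that has not yet been recovered. Tameness provides a piece of $S$ with outgoing normal rays along which every competing point of $S$ is farther away by a fixed margin. At distance $\lambda$, the Gaussian turns that margin into a factor exponentially small in $\lambda$. This piece can then be recovered as well, so $S$ must be empty.

Pinsker's inequality and the identity $RK\delta_x=\delta_x$ give the following consequences.

**Corollary 6.** *In the setting of Theorem 5, every learned probability density $\hat q$ satisfies*
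$$\|R\hat q-p^*\|_{L^1(\mathcal X)}\le C\sqrt{2D_{KL}(q\|\hat q)}.$$
*Moreover, for each bounded measurable $g$ on $\mathcal X$, the function $f(y)=\int g\,dR(y,\cdot)$ satisfies $|f|\le C\sup|g|$ and $\mathbb E[f(\tilde X)\mid X]=g(X)$.*

### 3.3 Deflation on an unknown manifold

For an integer $s\ge7$, let $\mathfrak M_s(L)$ be the class of compact connected $d$-dimensional $C^s$ manifolds in the ball $B(0,L)$ with the following two properties. The reach is at least $1/L$. Near each point, the manifold is a graph of $C^s$ norm at most $L$ over the tangent ball of radius $1/(4L)$. Norms of densities are taken in these charts. By the Arzelà–Ascoli theorem, every sequence in the class has a subsequence converging in $C^{s-1}$ to a compact connected manifold.

**Definition 7.** A manifold is *focally thin* if, for every $x$, the set $\mathcal F\cap(x+N_x)$ has empty interior in $x+N_x$.

Round spheres and round tori in $\mathbb R^3$ are focally thin. The condition is generic in the following sense.

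**Proposition 8.** *For every $s\ge2$, focally thin analytic manifolds are $C^s$-dense among compact $C^s$ manifolds.*

We compare a candidate $(\mathcal X',\mu')$ with the truth $(\mathcal X,\mu)$ through the loss
$$\ell=\int\operatorname{dist}(x,\mathcal X')\,d\mu(x)+\big\|\mu-(\mathrm{pr}_{\mathcal X})_\#\mu'\big\|.$$

**Theorem 9.** *Let $\bar{\mathcal X}$ be compact, connected, analytic and focally thin, and let $\sigma,L>0$. There are $\rho_0,C>0$ with the following property. Let $\mathcal X\in\mathfrak M_7(L)$ satisfy $d_H(\mathcal X,\bar{\mathcal X})\le\rho_0$. Let $\mu=p^*dV$ be a probability measure on $\mathcal X$ with $p^*\ge1/L$ and $\|p^*\|_{C^2}\le L$. Then every $\mathcal X'\in\mathfrak M_7(L)$ and every probability measure $\mu'$ on $\mathcal X'$ satisfy*
$$\ell\le C\,\|K_{\mathcal X}\mu-K_{\mathcal X'}\mu'\|.$$

The proofs are in Appendices A.4 and A.5. The candidate is not assumed close to the truth, so no initial guess is needed. Given a trained flow $\hat q$, choose $(\mathcal X',\mu')$ to minimize $\|K_{\mathcal X'}\mu'-\hat q\|$ up to a tolerance $\epsilon$. Then
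$$\ell\le C\Big(2\sqrt{2D_{KL}(q\|\hat q)}+\epsilon\Big).$$
Compactness matters here. The centred Gaussian of variance $\sigma^2$ on any $d$-dimensional linear subspace inflates to the same law $\mathcal N(0,\sigma^2I_D)$.

## 4. Related work

Horvat and Pfister (2021) introduced inflation and deflation and proved exactness under reachability. Keegan and Ruthotto (2026) use Gaussian normal noise followed by nearest-point projection. They prove exactness for linear constraints and, in general, a total variation bias of at most $C_1e^{-C_2r^2/\sigma^2}$ for $r$ below the reach. Proposition 2 shows that on a compact manifold no projection is exact for all densities. Theorem 5 removes the bias by allowing signed weights.

Normal noise also appears as an observation model. Niyogi, Smale and Weinberger (2011) recover homology under Gaussian normal noise of small variance. Genovese et al. (2012a) estimate the manifold under uniform normal noise smaller than the reach. Puchkin and Spokoiny (2019) treat noise that vanishes with the sample size. Under isotropic Gaussian noise of fixed variance, rates are only logarithmic, both for densities (Fan, 1991) and for manifolds (Genovese et al., 2012b). Without noise, Berenfeld and Hoffmann (2019) obtain the rate $n^{-\beta/(2\beta+d)}$ on a sufficiently smooth unknown manifold.

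Two ideas in our proofs are classical. Removing the components of a finite mixture in the order of their asymptotic size goes back to Teicher (1963). The identity $dh=x\cdot d\omega$ for critical values of height functions underlies Legendre and projective duality. We combine them to treat a continuous mixture of singular Gaussians.

## 5. Results

### 5.1 Proof of concept: the sphere

Let $\mathcal X=\mathbb S^d\subset\mathbb R^{d+1}$, and let $\alpha=\Phi(-1/\sigma)<1/2$, where $\Phi$ is the standard normal distribution function. The radial projection of $\tilde X$ equals $X$ with probability $1-\alpha$ and $-X$ otherwise. Hence
$$R(y,\cdot)=\frac{(1-\alpha)\,\delta_{y/|y|}-\alpha\,\delta_{-y/|y|}}{1-2\alpha}$$
is an exact deflation. Its norm $1/(1-2\alpha)$ is optimal, because $\|K(\delta_x-\delta_{-x})\|=2(1-2\alpha)$. On the sphere, the cost of overlap therefore grows only linearly in $\sigma$.

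### 5.2 Density estimation from noisy samples

**Theorem 10.** *Let $\beta\ge2$ and let $s\ge s_0(\beta,d,D)$ be sufficiently large. Let $\bar{\mathcal X},\sigma,L,\rho_0$ be as in Theorem 9. There is an estimator based on $n$ independent noisy samples, using only $d,\sigma,\beta,s,L$, such that*
$$\mathbb E\,\ell\le Cn^{-\beta/(2\beta+d)}.$$
*The bound is uniform over $\mathcal X\in\mathfrak M_s(L)$ with $d_H(\mathcal X,\bar{\mathcal X})\le\rho_0$ and over densities with $p^*\ge1/L$ and $\|p^*\|_{C^\beta}\le L$. For large $L$ this rate is optimal, even among estimators that are given $\mathcal X$ and the clean samples.*

The proof is in Appendix A.6.

## 6. Discussion

On the manifolds considered here, exact deflation of Gaussian normal noise does not require reachability. The variance affects the constants, while exactness and the statistical rate persist at every noise level.

Several limitations remain. The constants come from compactness arguments and may be very large. We give no efficient algorithm for $R$ or for the minimization in Section 3.3. If the user adds the noise, the inflation step still needs the normal spaces at the data points. Finally, we do not know whether Theorem 5 holds for every smooth manifold, or whether Theorem 9 needs focal thinness.

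## Appendix A. Proofs

### A.1 Proof of Proposition 2

For $y\notin\mathcal F$ near $x\in\mathcal X$, both the nearest and a farthest point of $\mathcal X$ contribute to (1). As $y\to x$, the first contribution tends to $(2\pi\sigma^2)^{-m/2}p^*(x)$ and the second stays bounded below. This proves the first claim.

Take two probability densities supported in small disjoint neighbourhoods of these two points and positive at them. Their distance is $2$. Their inflations overlap near $y$, so have distance less than $2$. Markov kernels do not increase distances, which proves the second claim.

Finally, two disjoint bumps shrinking to the same point have distance $2$, while the distance between their isotropic Gaussian convolutions tends to zero. ∎

### A.2 Dominant normal rays

We use the following facts about o-minimal structures (van den Dries and Miller, 1996).

- Definable sets have finite decompositions into connected $C^2$ cells, compatible with coordinate projections.
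- The frontier of a nonempty definable set has smaller dimension than the set.
- Definable families of nonempty sets have definable selections.
- Definable maps are $C^2$ outside a set of smaller dimension.
- In $\mathbb R_{\rm an}$, a positive definable function of $\lambda$ is at least $\lambda^{-C}$ for some $C$ and all large $\lambda$.

Let $\Sigma$ be a $C^2$ submanifold of the unit sphere. Let $h_1,\dots,h_N$ be $C^2$ functions on $\Sigma$ with $h_j-h_{j+1}\ge4c>0$. We say that $(x,\omega)\in\mathbb R^D\times\Sigma$ has *level $j$* if the function $\omega'\mapsto h_j(\omega')-x\cdot\omega'$ on $\Sigma$ vanishes at $\omega$ together with its differential.

**Lemma 11.** *Fix a compact $\Sigma_1\subset\Sigma$ and a bound on $|x|,|x'|$. Suppose that $(x,\omega)$ has level $j$, that $\omega\in\Sigma_1$, that $(x',\omega')$ has level $i$, and that*
$$x+r\omega=x'+r'\omega',\qquad r'\ge0.$$
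*For all sufficiently large $r$, if $i>j$ then $r'\ge r+3c$, and if $i=j$ then $(x',\omega',r')=(x,\omega,r)$.*

*Proof.* We have $|r-r'|\le|x-x'|$, and hence $|\omega-\omega'|=O(1/r)$. Thus
$$r'\ge r'\omega'\cdot\omega=r+\omega\cdot(x-x')=r+h_j(\omega)-h_i(\omega)+O(1/r),$$
which settles the case $i>j$. If $i=j$, Taylor's formula on $\Sigma$ gives
$$\begin{aligned}\tfrac12(r+r')|\omega'-\omega|^2&=(x-x')\cdot(\omega'-\omega)\\&=[x\cdot\omega'-h_j(\omega')]+[x'\cdot\omega-h_j(\omega)]\le C|\omega'-\omega|^2.\end{aligned}$$
For large $r$ this forces $\omega'=\omega$. Then $x-x'$ is both parallel and orthogonal to $\omega$, so it is zero. ∎

**Lemma 12.** *Let $\mathcal X$ be tame and $C^2$. Let $S\subset\mathcal X$ be nonempty and compact, but not necessarily definable. There are $c>0$, a point $x_0\in S$, a unit vector $\omega_0\in N_{x_0}$ and a neighbourhood $W$ of $(x_0,\omega_0)$ in the unit normal bundle with the following property for all large $r$. If $(x,\omega)\in W$, $x\in S$, and $(x',v')\ne(x,r\omega)$ is a point of $\mathcal N$ with $x'\in S$ and $x'+v'=x+r\omega$, then $|v'|\ge r+3c$.*

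*Proof.* Let $\Omega$ be the set of unit normals at points of $S$. Consider definable subsets $\Sigma$ of the sphere that contain $\Omega\cap O$ for some open $O$ meeting $\Omega$. Choose one of minimal dimension.

For each $\omega$, the height function $x\mapsto\omega\cdot x$ on $\mathcal X$ has finitely many critical values, since it is constant on each cell of its critical set. Apply cell decomposition and remove from $\Sigma$ a closed definable set of smaller dimension. What remains is a $C^2$ manifold, and on each of its components the critical values are $C^2$ functions $h_1>\dots>h_N$.

Consider those $\omega\in\Sigma$ for which some critical point $x$ of height $h_j(\omega)$ fails to have level $j$. They form a definable set of smaller dimension. Otherwise we could select such points $x(\omega)$ in a $C^1$ way on an open part of $\Sigma$. Since $dx$ is tangent to $\mathcal X$, we would get
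$$dh_j=x\cdot d\omega+\omega\cdot dx=x\cdot d\omega,$$
a contradiction. Remove the closures of these sets too.

By minimality, $\Omega\cap O$ is not contained in the removed set. We can therefore shrink $O$ so that it still meets $\Omega$, avoids the removed set, and meets just one component of $\Sigma$. We may also assume that the gaps $h_j-h_{j+1}$ are at least $4c$ on $\Sigma\cap O$.

Every unit normal pair $(x,\omega)$ with $x\in S$ and $\omega\in O$ now has a level. Let $(x_0,\omega_0)$ attain the smallest one, $j$. By continuity, all pairs over $S$ in a small compact neighbourhood $W$ have level $j$. For large $r$, a competing direction $v'/|v'|$ lies in $O$, so the competing pair has level at least $j$. Lemma 11 finishes the proof. ∎

Now let $\iota_k:\mathcal X\to\mathbb R^D$ be embeddings converging in $C^2$ to the inclusion. Let $O_{k,x}$ be the isometric polar factor of the orthogonal projection from $N_x$ to the normal space of $\iota_k(\mathcal X)$ at $\iota_k(x)$. Put
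$$E_k(x,v)=\iota_k(x)+O_{k,x}v.$$
Inflation on $\iota_k(\mathcal X)$ then reads $K_k\mu=(E_k)_\#\big(\mu(dx)\gamma_x(dv)\big)$. On compact sets, $E_k\to E$ in $C^1$, and the corresponding determinants $J_k$ converge uniformly to $J$.

**Lemma 13.** *In the setting of Lemma 12, there are $c_0>0$ and a compact $S_0\subset S$ with nonempty interior relative to $S$ such that the following holds. For every large $\lambda$ there are $\rho>0$, an open neighbourhood $U$ of $S_0$ in $\mathcal X$, and an open set*
$$\mathcal O\subset\{(x,v)\in\mathcal N:\operatorname{dist}(x,S)<\rho,\ |v|<\lambda+c\}$$
*such that, for all large $k$:*

*(a) $E_k$ is a diffeomorphism on $\mathcal O$. If $(x',v')\notin\mathcal O$ is mapped into $E_k(\mathcal O)$, then $\operatorname{dist}(x',S)>\rho$ or $|v'|>\lambda+2c$.*

*(b) For $x\in U$, the fibre $\mathcal O_x$ has Lebesgue measure at least $c_0$.*

*If $\mathcal X$ is analytic and focally thin, we can arrange (a) and the following in place of (b), with $C$ independent of $\lambda$.*

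*(b′) For $x\in U$, the fibre $\mathcal O_x$ contains a ball of radius $\lambda^{-C}$. There is a compact $B\subset\mathbb R^D\setminus\mathcal F$, independent of $k$, with $E_k(\mathcal O)\subset B$ and $|J_k|\ge\lambda^{-C}$ on $E_k^{-1}(B)$.*

*Proof.* Take $W=\{|x-x_0|\le r_1,\ |\omega-\omega_0|\le r_2\}$ with $r_1\ll r_2$. Put $S_0=S\cap\bar B(x_0,r_1)$ and
$$Q_\lambda(x)=\{r\omega:(x,\omega)\in W,\ \lambda\le r\le\lambda+c/2\}.$$
For $\lambda\ge1$ these sectors have measure at least some $2c_0>0$. Let
$$\mathcal V=\{(x,v):x\in S_0,\ v\in Q_\lambda(x),\ |J(x,v)|\ge\delta\}.$$
The zero set of each $J(x,\cdot)$ is null. By compactness of $S_0$, we can choose $\delta>0$ so that all fibres of $\mathcal V$ have measure at least $c_0$. Let $\mathcal O$ be the open $\rho$-neighbourhood of $\mathcal V$ in $\mathcal N$. For $x$ sufficiently near $S_0$, the fibre $\mathcal O_x$ contains an isometric copy of a fibre of $\mathcal V$. This gives (b).

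For small $\rho$ and large $k$, the map $E_k$ is a local diffeomorphism on $\mathcal O$. Suppose the rest of (a) fails along a sequence $\rho\to0$, $k\to\infty$. We obtain pairs of distinct points with equal images under $E_k$. A subsequence converges to a pair $z,z'$, where $z\in\mathcal V$, the point $z'$ lies over $S$ with $|v'|\le\lambda+2c$, and $E(z)=E(z')$. Lemma 12 gives $z=z'$. But $J(z)\ne0$, so all $E_k$ with large $k$ are injective on a common neighbourhood of $z$. This is a contradiction.

For (b′), define $g=0$ on $\mathcal F$, and elsewhere
$$g(y)=\min\Big\{1,\ \operatorname{dist}(y,\mathcal F),\ \min_{E(z)=y}|J(z)|\Big\}.$$
The map $E$ is a finite covering over each component of $\mathbb R^D\setminus\mathcal F$, so $g$ is continuous. Let $\delta(\lambda)$ be the supremum of those $\delta$ for which every $Q_\lambda(x)$, with $x\in\mathcal X\cap\bar B(x_0,r_1)$, contains a ball of radius $\delta$ on which $g(x+v)\ge\delta$. Focal thinness and compactness give $\delta(\lambda)>0$. This function is definable in $\mathbb R_{\rm an}$, so $\delta(\lambda)\ge\lambda^{-C}$ for large $\lambda$.

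In the definition of $\mathcal V$, replace $|J|\ge\delta$ by $g(x+v)\ge\delta(\lambda)/2$. Let $B$ be the intersection of $\{g\ge\delta(\lambda)/4\}$ with a large closed ball. The proof of (a) is unchanged, and (b′) follows from the convergence of $E_k$ and $J_k$. ∎

### A.3 Proof of Theorem 5

Fix a sequence $\iota_k$ as above. All kernels in this proof are required to preserve absolute continuity. The $K_k$ do so by the area formula. We identify a function on $\mathcal X$ with the operator of multiplication by it.

Let $\mathcal I$ be the set of $\varphi\in C(\mathcal X)$ such that, for every $\varepsilon>0$, there are kernels $R_k$ with
$$\sup_k\|R_k\|<\infty,\qquad\limsup_k\|R_kK_k-\varphi\|\le\varepsilon.$$
This is a closed ideal of $C(\mathcal X)$. It therefore consists of all functions vanishing on some compact set $S$. We claim that $S$ is empty.

Suppose not, and apply Lemma 13. Choose a continuous $\varphi$ with $0\le\varphi\le1$ that vanishes on $S\setminus S_0$ but not on all of $S$. Given a large $\lambda$, choose continuous $\varphi_1$ and $\chi$ with values in $[0,1]$ such that

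- $\varphi_1=\varphi$ on $S$, and $\varphi_1$ is supported in $U$;
- $\chi=0$ on $S$, and $\chi=1$ where $\operatorname{dist}(\cdot,S)\ge\rho$.

For large $k$, define a kernel by
$$T_k(E_k(x,v),\cdot)=\frac{\varphi_1(x)}{\gamma_x(\mathcal O_x)}\,\delta_x,\qquad(x,v)\in\mathcal O,$$
and by zero outside $E_k(\mathcal O)$. By (b), $\|T_k\|\le b_\lambda:=Ce^{(\lambda+c)^2/2\sigma^2}$.

If $\operatorname{dist}(x,S)\le\rho$, the noise vectors in $\mathcal O_x$ contribute exactly $\varphi_1(x)\delta_x$ to $T_kK_k\delta_x$. By (a), all other contributions come from $|v|>\lambda+2c$. Therefore
$$\|T_kK_k(1-\chi)-\varphi_1(1-\chi)\|\le\varepsilon_\lambda:=b_\lambda\,\mathbb P(|\mathcal E|>\lambda+2c).$$
The Gaussian tail bound gives $\varepsilon_\lambda\to0$ as $\lambda\to\infty$.

Both $\chi$ and $\varphi-\varphi_1(1-\chi)$ vanish on $S$, so both belong to $\mathcal I$. Approximate the first by $R_k'K_k$ within $\varepsilon_\lambda/b_\lambda$, and the second by $R_k''K_k$ within $\varepsilon_\lambda$. Then
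$$\limsup_k\big\|(T_k-T_kK_kR_k'+R_k'')K_k-\varphi\big\|\le3\varepsilon_\lambda.$$
Hence $\varphi\in\mathcal I$, although $\varphi$ does not vanish on $S$. This proves the claim.

Thus $1\in\mathcal I$, and there are uniformly bounded $R_k$ with $\|\mathrm{Id}-R_kK_k\|\le1/2$ for large $k$. The kernels
$$\sum_{j\ge0}(\mathrm{Id}-R_kK_k)^jR_k$$
are uniformly bounded left inverses of $K_k$.

The constant sequence gives the result for $\mathcal X$. If no neighbourhood had a common constant, some sequence $\iota_k$ would admit no left inverses of norm at most $k$, which we have just excluded. Density follows because analytic manifolds are $C^2$-dense (Whitney, 1936). ∎

### A.4 Proof of Proposition 8

By Whitney's theorem we may start from an analytic $\mathcal X$. Let $\iota$ be the inclusion plus a small polynomial map. Fix the degree large enough that the 2-jets of $\iota$ at any $d+2$ distinct points can be varied independently.

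Suppose $\iota(\mathcal X)$ is not focally thin at $x=\iota(u_0)$. On an open part of $x+N_x$ there is then a $C^1$ selection $y\mapsto(x'(y),v(y))$ with $x'+v=y$ and $J(x',v)=0$. Differentiation shows that $N_x$ lies in the image of $dE$, which is $\ker(I-A_v)^\perp$. The focal points of a single $x'$ form a set of dimension less than $m$, so $x'(y)$ takes infinitely many values.

We thus obtain distinct $u_0,\dots,u_{d+1}$, points $y_i\in\mathbb R^D$, and unit vectors $e_i\in T_{u_i}\mathcal X$. In local coordinates they satisfy, for $1\le i\le d+1$,
$$\begin{gathered}d\iota(u_0)^T(y_i-\iota(u_0))=0,\qquad P_{N_x}\,d\iota(u_i)e_i=0,\qquad d\iota(u_i)^T(y_i-\iota(u_i))=0,\\ \big[d\iota(u_i)^Td\iota(u_i)-(y_i-\iota(u_i))\cdot d^2\iota(u_i)\big]e_i=0,\end{gathered}$$
where $P_{N_x}$ is the orthogonal projection onto $N_x$.

This system is a submersion at its solutions. Indeed, varying $y_i$, $d\iota(u_i)$, $\iota(u_i)$ and $d^2\iota(u_i)$ in this order gives a block triangular derivative with surjective diagonal blocks. For the last block we use $y_i\ne\iota(u_i)$, which follows from the last equation.

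There are $(d+1)(3d+m)$ equations. Apart from the polynomial coefficients there are $d+(d+1)(3d+m-1)$ unknowns, which is one fewer. By Sard's theorem, almost every choice of coefficients admits no solution. ∎

### A.5 Proof of Theorem 9

The first lemma excludes distant candidates. The second is the linear estimate needed for nearby ones.

**Lemma 14.** *Let $\mathcal X$ be analytic and $\mathcal X'$ be $C^2$, both compact, connected and of dimension $d$. Let $\mu,\mu'$ be probability measures on them, and suppose $\mu$ has a positive density. If $K_{\mathcal X}\mu=K_{\mathcal X'}\mu'$, then $\mathcal X=\mathcal X'$.*

*Proof.* The analytic function $\det A_v$ on the connected manifold $\mathcal N$ is not identically zero, as one sees at a point farthest from the origin. It is therefore nonzero on a dense set. Near any unit normal pair in that set, the Gauss map $(x,\omega)\mapsto\omega$ is a diffeomorphism onto an open subset $\Sigma$ of the sphere.

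By Sard's theorem we can shrink $\Sigma$ so that the Gauss maps of both manifolds cover it by finitely many $C^1$ sheets $x_j(\omega)$. The height $h_j=\omega\cdot x_j$ satisfies $dh_j=x_j\cdot d\omega$, so it is $C^2$ and determines $x_j$. After shrinking again, any two heights are either identical or separated by at least $4c$. List the distinct heights in decreasing order.

On sheet $j$, the law of $(X,\mathcal E/|\mathcal E|)$ induces a measure on $\Sigma$. Let $\nu_j$ be the difference of these measures for the two manifolds, where an absent sheet contributes zero. The radius $|\mathcal E|$ is independent of the pair and has the same law for both manifolds.

Suppose that $j$ is the first index with $\nu_j\ne0$. Choose a compact $\Sigma_1\subset\Sigma$ with $|\nu_j|(\Sigma_1)>0$, and compare the two inflations on
$$\{x_j(\omega)+r\omega:\omega\in\Sigma_1,\ \lambda\le r\le\lambda+c\}.$$
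For large $\lambda$, every normal ray reaching this set has direction in $\Sigma$. Earlier sheets cancel, so Lemma 11 gives
$$|\nu_j|(\Sigma_1)\,\mathbb P(\lambda\le|\mathcal E|\le\lambda+c)\le2\,\mathbb P(|\mathcal E|\ge\lambda+3c).$$
This fails for large $\lambda$. Hence all $\nu_j$ vanish, and every sheet of $\mathcal X$ over $\Sigma$ is a sheet of $\mathcal X'$.

The initial neighbourhood was arbitrarily small, so $\mathcal X'$ contains a dense subset of $\mathcal X$. Thus $\mathcal X\subset\mathcal X'$, and connectedness gives equality. ∎

For a polynomial $P$ on $N_x$, let $\|P\|$ be its supremum norm on the unit ball.

**Lemma 15.** *Let $\mathcal X$ be analytic and focally thin, with $E_k,J_k$ as in Appendix A.2. Let $\kappa_k$ be finite positive measures on $\mathcal X$. Let $P_{k,x}$ be polynomials of uniformly bounded degree, measurable in $x$, with $b_k=\int\|P_{k,x}\|\,d\kappa_k<\infty$. Put*
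$$\Gamma_k(dx,dv)=\frac{P_{k,x}(v)}{J_k(x,v)^2}\,\gamma_x(dv)\,\kappa_k(dx).$$
*If $a_k>0$ and $|(E_k)_\#\Gamma_k|(B)=o(a_k)$ for every compact $B\subset\mathbb R^D\setminus\mathcal F$, then $b_k=o(a_k)$.*

*Proof.* Otherwise, pass to a subsequence and rescale so that $b_k=1$ and $|(E_k)_\#\Gamma_k|(B)\to0$ for every such $B$. We may assume that $\tau_k=\|P_{k,x}\|\kappa_k$ converges weakly to a probability measure $\tau$. Apply Lemma 13 with (b′) to $S=\operatorname{supp}\tau$. Then $\tau(S_0)>0$.

Consider a ball of radius $\lambda^{-C}$ inside $\{|v|\le\lambda+c\}$. By rescaling and equivalence of norms on polynomials, the integral of $|P|$ over this ball is at least $\lambda^{-C'}\|P\|$. Also $|J_k|\le C\lambda^d$ there. Hence
$$|\Gamma_k|(\mathcal O)\ge\lambda^{-C}e^{-(\lambda+c)^2/2\sigma^2}\tau_k(U).$$
On the other hand, $E_k$ is injective on $\mathcal O$, so (a) and (b′) give
$$|\Gamma_k|(\mathcal O)\le|(E_k)_\#\Gamma_k|(B)+C_\lambda\,\tau_k\{\operatorname{dist}(\cdot,S)\ge\rho\}+\lambda^Ce^{-(\lambda+2c)^2/2\sigma^2}.$$
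The first two terms tend to zero as $k\to\infty$, while $\liminf\tau_k(U)\ge\tau(S_0)$. Thus $\tau(S_0)\le\lambda^{2C}e^{-c\lambda/\sigma^2}$ for all large $\lambda$, a contradiction. ∎

We now prove the theorem by contradiction.

**Step 1: reduction to nearby manifolds.** Suppose there are truths $(\mathcal X_k,\mu_k)$ with $\mathcal X_k\to\bar{\mathcal X}$, and candidates $(\mathcal X_k',\mu_k')$, such that
$$\varepsilon_k:=\|K_{\mathcal X_k}\mu_k-K_{\mathcal X_k'}\mu_k'\|<\ell_k/k.$$
The losses are bounded, so $\varepsilon_k\to0$. Along a subsequence, both sequences of manifolds converge in $C^6$ and the measures converge weakly. The two limits have equal inflations. By Lemma 14, $\mathcal X_k'\to\bar{\mathcal X}$ as well.

Write $\mathcal X_k'=\iota_k(\bar{\mathcal X})$, and identify normal bundles as in Appendix A.2. Write
$$\mathcal X_k=\{x+\eta_k(x):x\in\mathcal X_k'\},$$
where $\eta_k$ is a normal field with $\|\eta_k\|_{C^4}\to0$. Let $p_k$ be the density on $\mathcal X_k'$ for which $(\mathrm{id}+\eta_k)_\#(p_kdV)=\mu_k$. These densities are bounded in $C^2$ and bounded below. Set
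$$\nu_k=p_kdV-\mu_k',\qquad a_k=\|\eta_k\|_{W^{1,1}}+\|\nu_k\|.$$
The diffeomorphisms $x\mapsto\mathrm{pr}_{\mathcal X_k}(x+t\eta_k(x))$, $0\le t\le1$, join $\mathrm{pr}_{\mathcal X_k}$ to $\mathrm{id}+\eta_k$. Their velocity and its first derivative are $O(|\eta_k|+|\nabla\eta_k|)$. By the continuity equation, the images of $p_kdV$ under the two end maps differ by at most $C\|\eta_k\|_{W^{1,1}}$. Hence $\ell_k\le Ca_k$, and so $\varepsilon_k=o(a_k)$.

**Step 2: linearization.** Fix a compact $B$ disjoint from the focal set of $\bar{\mathcal X}$, and drop the index $k$. For $y\in B$ and $0\le t\le1$, define on $\mathcal X'$
$$f_t(u)=\tfrac12|y-u-t\eta(u)|^2.$$
For large $k$, the critical points $u_t$ of $f_t$ are uniformly nondegenerate and continue over the whole interval of $t$. Let $j_t$ be the Jacobian of $\mathrm{id}+t\eta$. By (1), the inflation of $(\mathrm{id}+t\eta)_\#(p\,dV)$ has as its density at $y$ the sum of the terms
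$$w_t=(2\pi\sigma^2)^{-m/2}\,\frac{p\,j_t\,e^{-f_t/\sigma^2}}{|\det\nabla^2f_t|}\,(u_t).$$
Here $\nabla$ is the covariant derivative on $\mathcal X'$, applied componentwise to $\mathbb R^D$-valued tensors.

Put $x=u_0$, $v=y-x$ and $H=I-A_v$, and let a dot denote $\partial_t$. At $t=0$ and at the point $x$,
$$\begin{gathered}\dot f=-v\cdot\eta,\qquad\nabla\dot f=-v\cdot\nabla\eta,\qquad\nabla^2\dot f=-A_\eta-v\cdot\nabla^2\eta,\\ \nabla^2f_0=H,\qquad\nabla^3f_0=-v\cdot\nabla\mathrm{II},\qquad\partial_tj_t=-\operatorname{tr}A_\eta.\end{gathered}$$
Thus $\dot u_0=\xi:=H^{-1}(v\cdot\nabla\eta)$ and $\dot w_0=Gw_0$, where
$$G(x,v)=\frac{v\cdot\eta}{\sigma^2}+\xi\cdot\nabla\log p-\operatorname{tr}A_\eta+\operatorname{tr}\Big[H^{-1}\big(A_\eta+v\cdot\nabla^2\eta+v\cdot\nabla_\xi\mathrm{II}\big)\Big].\tag{2}$$

To bound the remainder, write $e_i=|\eta|+\dots+|\nabla^i\eta|$. Differentiating $\nabla f_t(u_t)=0$ gives $|\dot u_t|\le Ce_1$ and $|\ddot u_t|\le Ce_1e_2$, evaluated at $u_t$. In local coordinates, $w_t$ is a function of $u_t$ and of the 2-jet of $t\eta$ at $u_t$, with bounded $C^2$ norm. Since $\eta$ is bounded in $C^4$, the chain rule gives
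$$|\ddot w_t|\le C(e_2^2+e_1e_3)(u_t).$$
Sum over the critical points and integrate over $B$ using the area formula. Integration by parts gives $\int e_2^2\le C\int e_1e_3$. The total Taylor remainder is therefore at most $C\|\eta\|_{C^3}\|\eta\|_{W^{1,1}}=o(a_k)$.

Together with Step 1, this shows that $|(E_k)_\#\Gamma_k|(B)=o(a_k)$ for
$$\Gamma_k=\big(\nu_k(dx)+G_k(x,v)\,p_k(x)\,dV(x)\big)\,\gamma_x(dv).$$

**Step 3: comparing coefficients.** By (2) and Cramer's rule, $J^2G$ is a polynomial in $v$ of degree at most $2d+1$. It has three properties.

- Its constant term is zero.
- Its linear term is $v\cdot\Delta\eta$, up to a linear form of norm $O(e_1)$.
- Its homogeneous part of degree $2d+1$ is $\sigma^{-2}(\det A_v)^2\,v\cdot\eta$.

Apply Lemma 15 with $\kappa_k=|\nu_k|+dV$. Evaluating the polynomials at $v=0$ gives $\|\nu_k\|=o(a_k)$. Subtracting the contribution of $\nu_k$ then gives $\int\|J_k^2G_k\|\,dV=o(a_k)$.

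The tangential part of $\Delta\eta$ is $O(e_1)$, as one sees by applying $\Delta$ to $\zeta\cdot\eta=0$ for local tangent fields $\zeta$. The linear terms therefore yield
$$|\Delta\eta_k|\le C(|\eta_k|+|\nabla\eta_k|)+\psi_k,\qquad\|\psi_k\|_{L^1}=o(a_k).\tag{3}$$
Let $U_0$ be a small neighbourhood of a point of $\bar{\mathcal X}$ farthest from the origin. On $U_0$ the polynomials $v\mapsto\det A_v$ have norm bounded below. The terms of top degree therefore yield
$$\|\eta_k\|_{L^1(U_0)}=o(a_k).\tag{4}$$

**Step 4: unique continuation.** Pull the fields $\eta_k/a_k$ back to $\bar{\mathcal X}$. Their $W^{1,1}$ norms tend to one, and by (3) their Laplacians are bounded in $L^1$. The metrics converge in $C^5$. The first and second derivatives of their Green functions are thus uniformly bounded by $C\operatorname{dist}^{1-d}$ and $C\operatorname{dist}^{-d}$ (Aubin, 1998, Chapter 4). Green's representation and the Kolmogorov–Riesz criterion give a subsequence converging in $W^{1,1}$ to some $\eta\ne0$.

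By (3) and (4),
$$|\Delta\eta|\le C(|\eta|+|\nabla\eta|)\ \text{ on }\bar{\mathcal X},\qquad\eta=0\ \text{ on }U_0.$$
The Green function bound gives $\eta\in W^{1,r}$ for some $r>1$. Elliptic regularity and the Sobolev embedding then give $\eta\in W^{2,r}$ for every finite $r$. By the unique continuation theorem of Aronszajn (1957), a vector-valued solution of this inequality on a connected smooth manifold that vanishes on an open set vanishes identically. This contradicts $\eta\ne0$. ∎

### A.6 Proof of Theorem 10

We first show that inflation is Hölder continuous in the manifold. Let $\mathcal X\in\mathfrak M_7(L)$ and $\iota=\mathrm{id}+\eta$, where $\|\eta\|_{C^2}\le\delta$ is small and $\|\eta\|_{C^3}\le C$. For a probability density with $\|p\|_{C^1}\le C$, we claim that
$$\|K_{\iota(\mathcal X)}\iota_\#(p\,dV)-K_{\mathcal X}(p\,dV)\|\le C\delta^\theta,\qquad\theta=\theta(d,D)>0.\tag{5}$$
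Let $E^0=E$, let $E^1$ be the map associated with $\iota$ in Appendix A.2, and put $E^t=(1-t)E^0+tE^1$. For small $b>0$, choose a cutoff $\chi$ on $\mathcal N$ that is supported in $\{|J|\ge b,\ |v|\le2/b\}$ and equals one on $\{|J|\ge2b,\ |v|\le1/b\}$. Its derivative can be bounded by $Cb^{-C'}$. Here and below, the exponents $C'$ depend only on $d$ and $D$.

A polynomial $P$ of degree at most $d$ satisfies $\gamma_x\{|P|\le b\|P\|_{L^2(\gamma_x)}\}\le Cb^{1/d}$ (Carbery and Wright, 2001). Since $J(x,0)=1$, the cutoff removes mass at most $Cb^{1/d}$.

If $\delta$ is below a sufficiently high power of $b$, then $dE^t$ is invertible on the support of $\chi$. The vector field $Z_t=(dE^t)^{-1}(E^1-E^0)$ has $C^1$ norm at most $C\delta b^{-C'}$ there. For smooth $f$ with $|f|\le1$ we have $\partial_t(f\circ E^t)=Z_t(f\circ E^t)$. Integration by parts on $\mathcal N$ gives
$$\Big|\int(f\circ E^1-f\circ E^0)\,\chi\,p\,d\gamma_x\,dV\Big|\le C\delta b^{-C'}.$$
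Taking $b$ to be a small power of $\delta$ proves (5).

By the entropy bound for Hölder balls (Kolmogorov and Tikhomirov, 1959), $\mathfrak M_s(L)$ has a Hausdorff $\delta^2$-net of log-cardinality at most $C\delta^{-2d/s}$. Each member of the class is a normal graph over a net point, with $\|\eta\|_{C^{s-1}}\le C$. Interpolation gives $\|\eta\|_{C^2}\le C\delta$. If $s\ge\beta+3$, the densities pulled back to the net point are bounded in $C^\beta$. They therefore have an $L^1$ $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-d/\beta}$.

Take $\delta=\varepsilon^{1/\theta}$ and $s_0=\max\{7,\beta+3,2\beta/\theta\}$. Consider the inflations of all admissible densities on all manifolds in $\mathfrak M_s(L)$. By (5), this class has a $C\varepsilon$-net, which we may take inside the class, of cardinality $N$ with $\log N\le C\varepsilon^{-d/\beta}$. The minimum distance estimator of Yatracos (1985) selects a net element $\hat q=K_{\hat{\mathcal X}}\hat\mu$ with
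$$\mathbb E\|\hat q-q\|\le C\big(\varepsilon+\sqrt{\log N/n}\big).$$
Choose $\varepsilon=n^{-\beta/(2\beta+d)}$ and apply Theorem 9. This proves the upper bound.

For the lower bound, fix $\mathcal X=\bar{\mathcal X}$. Take $L$ large enough that this manifold belongs to the class and its uniform density satisfies the constraints strictly. The loss dominates the total variation error on $\mathcal X$. The classical lower bound $cn^{-\beta/(2\beta+d)}$ for $L^1$ estimation of Hölder densities (Birgé, 1986) applies to perturbations within one chart, even with clean samples. Noisy samples can be simulated from clean ones on a known manifold, so the bound holds for them too. ∎
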